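\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionI}{Assumption I}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EER}{\mathrm{EER}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Sig}{{\boldsymbol{\Sigma}}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bDel}{{\boldsymbol{\Delta}}}
\newcommand{\bPi}{{\boldsymbol{\Pi}}}
\newcommand{\hV}{\widehat{\mathbf{V}}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\thT}{\bth_T^{*}}
\newcommand{\thA}{\bth_{\mathrm{Phase}_1}}
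\newcommand{\thB}{\bth_{\mathrm{Phase}_2}}

\title{Short Proofs of the Excess Risk Bounds for Linear Regression\\ with Multiple Pre-trained Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh and Diggavi bounded the excess risk of a two-phase method for linear regression, which fits a target model in the span of several pre-trained representations and then fine-tunes it until it interpolates fresh samples. We give a short proof of their bounds that imports only Bernstein's inequality, a chi-square tail bound and the standard net of the sphere. The first phase reduces to ordinary least squares. The second phase reduces to a deterministic inequality with a one-line proof, which controls both the bias and the difficult part of the variance. No benign overfitting theorem is used, and the resulting bounds are somewhat stronger than the original ones. The printed two-phase theorem contains a misprint and omits hypotheses of a result that its proof quotes, so it is false if read literally. We prove it with these points repaired, and show by counterexamples that none of the repairs can be left out.
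\end{abstract}

\section{Introduction}\label{sec:intro}

A linear model in $\R^d$ cannot in general be learned from far fewer than $d$ samples. Models trained on related \emph{source} tasks can help, because their representations point to a small subspace near which the \emph{target} model may lie. Singh and Diggavi \cite{SD} analyze a natural way of using this information. Phase 1 runs least squares in the $q$-dimensional span of the learned source representations. Phase 2 moves to the nearest model that interpolates a second batch of target samples. Their main result \cite[Theorem 2]{SD} bounds the final excess risk by a multiple of their Phase 1 bound \cite[Theorem 1]{SD}, plus a noise term governed by the effective ranks of the target covariance.

The original proof has three substantial parts. Phase 1 is handled by adapting the method of Du et al.\ \cite{Du}, with a covering of tuples of orthonormal frames and a chain of inequalities between projections. The bias of Phase 2 is bounded using the covariance concentration theorem of Koltchinskii and Lounici \cite{KL}. Its variance is bounded by quoting the central estimate of Bartlett, Long, Lugosi and Tsigler \cite{BLLT}. We show that all three can be avoided.

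\paragraph{Key Contributions:}
For Phase 1, the source training problem separates into ordinary least squares problems. The source error is therefore an exact chi-square variable, and an explicit combination of the fitted source models approximates the target. This also removes a factor $k\log(\kappa n_S)$ from the bound (Theorem~\ref{thm:one}).

For Phase 2, let $\X$ be the $n\times d$ data matrix, let $\Sig$ be the covariance, and let $\tau$ be the sum of its eigenvalues after the largest $k^*$. On a standard concentration event, the triangle inequality gives
\begin{equation}\label{eq:idea}
n\|\Sig^{1/2}\mb u\|^2\lesssim\|\X\mb u\|^2+\tau\|\mb u\|^2\qquad\text{for all }\mb u\in\R^d .
\end{equation}
On the kernel of $\X$, this is the bias bound. On the row space, it says that $\Sig^{1/2}\X^\dagger$ has squared spectral norm $O(1/n)$, so its first $k^*$ rows contribute $O(k^*/n)$ to the variance. The other rows can be bounded directly. This proves the two-phase bound (Theorem~\ref{thm:two}). The corrections that the printed statement needs are listed in Section~\ref{sec:main2}.

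\subsection{Related Work}

We know of no other proof of the theorems of \cite{SD}. Later papers on transfer in over-parameterized regression, such as \cite{KKP,BD}, study different estimators. Writing the target head as a combination of source heads, as we do, is a familiar use of task diversity; see \cite{CDJ} and the proof of \cite[Lemma 1]{SD}.

Phase 2 could be treated by any sharp analysis of the minimum-norm interpolator, so these analyses are the proper point of comparison. The proof in \cite{BLLT} removes one column at a time by the Sherman--Morrison formula and controls the spectra of the resulting Gram matrices. The simplest earlier proof that we know is due to Tsigler and Bartlett \cite{TB}. They split the coordinates into a head and a tail, solve for the head of the estimator in terms of the inverse Gram matrix of the tail, and estimate the resulting terms (four for the bias and two for the variance, in the first arXiv version). Lecu\'e and Shang \cite{LS} instead analyze the head as a ridge estimator. We take from \cite{BLLT,TB} the split, the concentration events and the easy estimate for the tail rows. What we eliminate is the analysis of the head and the separate analysis of the bias. The bias bounds in \cite{TB,LS} are finer than ours, but the theorem of \cite{SD} does not need them.

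Inequalities of the type \eqref{eq:idea} are also known. For Gaussian data, Chinot and Lerasle \cite{CL} obtain one from a bound on quadratic empirical processes. They deduce a bias bound like ours, together with a noise term of order $\sigma^2$, which does not vanish. Koehler, Zhou, Sutherland and Srebro \cite{KZSS,ZKSS} use Gaussian comparison theorems to get a sharp leading constant and hence consistency, though not the sharp variance rate. The step that we have not found in earlier work is to apply the crude inequality to only $k^*$ rows. This gives the sharp rate and makes the leading constant irrelevant, so that the triangle inequality is enough.

\subsection{Paper Organization}

Sections~\ref{sec:setup} and~\ref{sec:algo} recall the model and the method. Section~\ref{sec:main} states the two theorems, and Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain their complete proofs. Section~\ref{sec:examples}, which the proofs do not use, examines the statement as printed. Section~\ref{sec:conclusion} concludes.

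\section{Problem Setup and Notation}\label{sec:setup}

\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix $\mb A$ has pseudo-inverse $\mb A^\dagger$ and column space $\mathcal C(\mb A)$, and $\mb P_{\mb A}$ is the orthogonal projection onto $\mathcal C(\mb A)$. A centered random vector $\bxi$ is \emph{isotropic} if $\E\bxi\bxi^\top=\mb I$. It is \emph{$\rho^2$-subgaussian} if $\E e^{\mb v^\top\bxi}\le e^{\rho^2\|\mb v\|^2/2}$ for all $\mb v$. Together these force $\rho\ge1$. Unless stated otherwise, $\lesssim$ hides only absolute constants and the constants in Assumptions~\ref{as:div} and~\ref{as:prior}.

\paragraph{Setup:}
The model is that of \cite{SD}. There are sources $i\in[m]=\{1,\dots,m\}$ and a target $i=T$. Task $i$ produces independent samples
\[
y=\mb x^\top\bth_i^*+z,\qquad \mb x\sim p_i,\qquad z\sim\mathcal N(0,\sigma^2),\qquad \bth_i^*=\mb B_i^*\mb w_i^*,
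\]
where $\mb B_i^*\in\R^{d\times k}$, the noise is independent of the input, and $p_i$ has invertible covariance $\Sig_i$. Each source has $n_S$ samples $(\X_i,\mb y_i)$, stored as rows. The target has two independent batches $(\X_{T_1},\mb y_{T_1})$ and $(\X_{T_2},\mb y_{T_2})$, of sizes $n_{T_1}$ and $n_{T_2}$, with $n_{T_1}+n_{T_2}\le d$. The pre-trained models are any solution, chosen without the target data, of
\begin{equation}\label{eq:source}
\{\widehat{\mb B}_i,\widehat{\mb w}_i\}_{i=1}^m\in\operatorname*{argmin}_{\mb B_i\in\R^{d\times k},\ \mb w_i\in\R^k}\ \sum_{i=1}^m\|\mb y_i-\X_i\mb B_i\mb w_i\|^2 .
\end{equation}
We abbreviate $\Sig=\Sig_T$ and $\|\mb u\|_\Sig=\|\Sig^{1/2}\mb u\|$. The excess risk of a model $\bth$ on the target is $\EER(\bth,\thT)=\|\bth-\thT\|_\Sig^2$.

\section{Learning with Multiple Pre-trained Models}\label{sec:algo}

Let $\mb V^*\in\R^{d\times l}$ and $\hV\in\R^{d\times q}$ be orthonormal bases for the spans of the columns of $\{\mb B_i^*\}_{i\in[m]}$ and of $\{\widehat{\mb B}_i\}_{i\in[m]}$, where $1\le l,q\le mk$. Write $\bth_i^*=\mb V^*\tw_i^*$ for $i\in[m]$, and let $\mb V^*\tw_T^*$ be the projection of $\thT$ to $\mathcal C(\mb V^*)$. The sources are tied to the target as follows.

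\begin{assumption}\label{as:close}
$\|\thT-\mb V^*\tw_T^*\|_\Sig\le\epsilon$.
\end{assumption}

\subsection{Phase 1: Least squares in the learned span}
The model $\thA$ minimizes $\|\mb y_{T_1}-\X_{T_1}\bth\|$ over $\bth\in\mathcal C(\hV)$.

\subsection{Phase 2: Fine-tuning}
The model $\thB$ is the minimizer of $\|\mb y_{T_2}-\X_{T_2}\bth\|$ over $\R^d$ that is nearest to $\thA$:
\begin{equation}\label{eq:phase2}
\thB=\thA+\X_{T_2}^\dagger(\mb y_{T_2}-\X_{T_2}\thA).
\end{equation}
Assumptions 6 and 7 of \cite{SD} say that the target inputs are linearly independent and that gradient descent converges to this point. We work with \eqref{eq:phase2} directly and have no further use for them.

\section{Main Results}\label{sec:main}

Assumptions 1--5 are those of \cite{SD}, with the same numbering. Throughout, $C$ is a sufficiently large absolute constant.

\subsection{Results for representation transfer: Phase 1}

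\begin{assumption}[Subgaussian features]\label{as:sg}
For each task $i$ and $\mb x\sim p_i$, the vector $\Sig_i^{-1/2}\mb x$ is centered and $\rho^2$-subgaussian.
\end{assumption}

\begin{assumption}[Covariance dominance]\label{as:cov}
For some $r>0$, every source satisfies $\Sig_i\succeq r\Sig$.
\end{assumption}

\begin{assumption}[Diverse sources]\label{as:div}
The $l$-th singular value of $\mb W=[\tw_1^*,\dots,\tw_m^*]\in\R^{l\times m}$ satisfies $\sigma_l^2(\mb W)\gtrsim m/l$.
\end{assumption}

\begin{assumption}[Random target]\label{as:prior}
The vector $\tw_T^*$ has a law $\nu$ with $\|\E_\nu[\tw_T^*\tw_T^{*\top}]\|\lesssim1/l$.
\end{assumption}

\paragraph{Note on Assumptions:}
The target model is independent of all inputs and noise. As in \cite{SD}, $\E_\nu$ averages over the target model only, and probabilities refer to the inputs and noise. If $q$ varies with the source data, the condition on $n_{T_1}$ below is understood to hold almost surely.

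\begin{theorem}[Phase 1]\label{thm:one}
Let Assumptions~\ref{as:close}--\ref{as:prior} hold, and let $\delta\in(0,1)$. Suppose that $n_S\ge C\rho^4(d+\log(m/\delta))$ and $n_{T_1}\ge C\rho^4(q+\log(1/\delta))$. With probability at least $1-\delta$,
\[
\E_\nu\,\EER(\thA,\thT)\ \lesssim\ \mathcal E:=\frac{\sigma^2(q+\log(1/\delta))}{n_{T_1}}+\epsilon^2+\frac{\sigma^2}{rn_S}\Big(d+\frac{\log(1/\delta)}{m}\Big).
\]
\end{theorem}

\paragraph{Discussion:}
This implies \cite[Theorem 1]{SD}. There, the term $d$ in $\mathcal E$ is replaced by the larger quantity $kd\log(\kappa n_S)+k$, where $\kappa\ge1$ is a condition number of the source covariances. The further hypotheses $2k\le\min\{d,m\}$ and $n_{T_1}\gg\rho^4l$ made there are not needed.

\subsection{Results for the overall scheme: Phase 1 + Phase 2}\label{sec:main2}

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\Sig$. The effective ranks of \cite{BLLT} are
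\[
r_i(\Sig)=\frac{\sum_{j>i}\lambda_j}{\lambda_{i+1}},\qquad R_i(\Sig)=\frac{(\sum_{j>i}\lambda_j)^2}{\sum_{j>i}\lambda_j^2}.
\]
The next assumption is not listed in \cite{SD}, but it is a hypothesis of the variance estimate that their proof quotes; see \cite[Definition 1]{BLLT}.

\begin{assumptionI}
The coordinates of $\mb x\sim p_T$ in an orthonormal eigenbasis of $\Sig$ are independent.
\end{assumptionI}

\begin{theorem}[Phase 1 + Phase 2]\label{thm:two}
Let Assumption I and the hypotheses of Theorem~\ref{thm:one} hold, with $\delta\le1/2$. Fix constants $b,c_1\ge C\rho^4$, and suppose that $k^*=\min\{i\ge0:r_i(\Sig)\ge bn_{T_2}\}$ satisfies $k^*\le n_{T_2}/c_1$. Suppose also that at least one of the following holds:
\[
\text{\rm(A)}\quad\log(1/\delta)\le n_{T_2}/c_1,\qquad\qquad\text{\rm(B)}\quad r_0(\Sig)\ge n_{T_2}/c_1 .
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
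\E_\nu\,\EER(\thB,\thT)\ \lesssim\ \frac{\lambda_1}{\lambda_d}\,\frac{r_0(\Sig)}{n_{T_2}}\,\mathcal E+\sigma^2\log\Big(\frac1\delta\Big)\Big(\frac{k^*}{n_{T_2}}+\frac{n_{T_2}}{R_{k^*}(\Sig)}\Big).
\end{equation}
If {\rm(A)} holds, the factor $\lambda_1r_0(\Sig)=\sum_j\lambda_j$ can be reduced to $\sum_{j>k^*}\lambda_j$. If {\rm(A)} fails, the implied constant also depends on $c_1$.
\end{theorem}

\paragraph{Discussion:}
Enlarging $\mathcal E$ as above turns \eqref{eq:main} into the bound of \cite[Theorem 2]{SD}. The constants $b$ and $c_1$ depend on $\rho$, as they do in \cite[Theorem 4]{BLLT}, from which \cite{SD} takes them. We have made three corrections to the printed statement.
\begin{enumerate}
\item The printed noise term has a factor $r$ in front. This is a misprint for the constant $c$ that stands in its place in the proof and the discussion in \cite{SD}.
\item Assumption I has been made explicit.
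\item The printed statement does not restrict $\delta$. However, the last step of its proof assumes $r_0(\Sig)\ge\log(1/\delta)\ge n_{T_2}$, which implies both (B) and $\delta\le1/2$. Condition (A) is the range in \cite{BLLT}. Theorem~\ref{thm:two} covers both ranges.
\end{enumerate}
Section~\ref{sec:examples} shows that the statement is false if any one of these corrections is omitted.

\section{Proof for Phase 1 training}\label{sec:proof1}

Both proofs rest on two scalar tail bounds.

\begin{fact}[Bernstein's inequality; {\cite[Theorem 2.8.2]{V}} applied to $Y_j-1$]\label{f:bern}
Let $Y_j\ge0$ be independent, with $\E Y_j=1$ and $\E e^{Y_j/(4\rho^2)}\le2$ for some $\rho\ge1$. Let $a_j>0$ have sum $A$. For an absolute constant $c>0$,
\[
\Pr\Big(\Big|\sum_ja_jY_j-A\Big|>\frac A4\Big)\le2\exp\Big(-\frac{cA}{\rho^4\max_ja_j}\Big).
\]
\end{fact}

\begin{fact}[Chi-square tail; {\cite[Lemma 1]{LM}}]\label{f:chi}
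Let $\mb z\sim\mathcal N(0,\sigma^2\mb I)$, let $\mb M$ be a fixed matrix and let $t>0$. With probability at least $1-e^{-t}$, we have $\|\mb M\mb z\|^2\le\sigma^2(2\|\mb M\|_F^2+4t\|\mb M\|^2)$.
\end{fact}

\subsection{A concentration lemma}

The following standard lemma supplies everything that we need about the inputs in both phases.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0\ge1$ with the following property. Let $\bxi_1,\dots,\bxi_N\in\R^p$ be independent, isotropic and $\rho^2$-subgaussian, and let $t\ge1$. Each statement below holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] For fixed weights $a_j>0$ with sum $A\ge C_0\rho^4(p+t)\max_ja_j$, we have $\frac A2\mb I\preceq\sum_ja_j\bxi_j\bxi_j^\top\preceq\frac{3A}2\mb I$.
\item[(b)] For a fixed $\mb Q\succeq0$ and $N\ge C_0\rho^4t$, we have $\sum_j\bxi_j^\top\mb Q\bxi_j\le2N\Tr\mb Q$.
\end{enumerate}
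\end{lemma}

\begin{proof}
Take $C_0=\max\{1,3/c\}$. For a unit vector $\mb v$, the variables $Y_j=(\mb v^\top\bxi_j)^2$ satisfy the hypotheses of Fact~\ref{f:bern}. Indeed, with an independent $h\sim\mathcal N(0,1)$,
\[
\E e^{Y_j/(4\rho^2)}=\E e^{h\,\mb v^\top\bxi_j/(\sqrt2\rho)}\le\E e^{h^2/4}=\sqrt2 .
\]
For $\mb Q\ne0$, the variables $\bxi_j^\top\mb Q\bxi_j/\Tr\mb Q$ are convex combinations of such squares, so they satisfy the same hypotheses. This gives (b).

The unit sphere has a $\frac14$-net of at most $9^p$ points, and every symmetric $\mb S$ satisfies $\|\mb S\|\le2\max|\mb v^\top\mb S\mb v|$ over this net \cite[Sections 4.2 and 4.4]{V}. Take $\mb S=\sum_ja_j\bxi_j\bxi_j^\top-A\mb I$. By Fact~\ref{f:bern}, (a) fails with probability at most $2\cdot9^pe^{-3(p+t)}\le e^{-t}$.
\end{proof}

From now on, $C=10C_0$ and $t=\log(9/\delta)$. We use five events in Phase 1 and at most four in Phase 2. Each fails with probability at most $e^{-t}=\delta/9$.

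\subsection{Proof of Theorem~\ref{thm:one}}

\paragraph{The sources.}
Every vector in $\R^d$ has the form $\mb B\mb w$, and the summands of \eqref{eq:source} share no variables. Hence $\widehat\bth_i=\widehat{\mb B}_i\widehat{\mb w}_i$ is an ordinary least squares solution. Thus $\X_i(\widehat\bth_i-\bth_i^*)=\mb P_{\X_i}\mb z_i$, where $\mb z_i$ is the noise of source $i$.

We use two events. First, Lemma~\ref{lem:conc}(a), with unit weights and $t+\log m$ in place of $t$, gives $\X_i^\top\X_i\succeq\frac{n_S}2\Sig_i\succeq\frac{rn_S}2\Sig$ for all $i\in[m]$. Second, we apply Fact~\ref{f:chi} to the block-diagonal projection with blocks $\mb P_{\X_i}$, whose rank is at most $md$. The matrix $\bDel$ with columns $\widehat\bth_i-\bth_i^*$ then satisfies
\[
\frac{rn_S}2\|\Sig^{1/2}\bDel\|_F^2\le\sum_{i=1}^m\|\mb P_{\X_i}\mb z_i\|^2\le\sigma^2(2md+4t).
\]
Condition on such source data.

\paragraph{A good model in the learned span.}
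Put $\mb a=\mb W^\dagger\tw_T^*$. By Assumptions~\ref{as:div} and~\ref{as:prior}, we have $\mb W\mb a=\tw_T^*$ and $\|\E_\nu\mb a\mb a^\top\|\lesssim1/m$. The vector
\[
\mb u=\sum_{i=1}^ma_i\widehat\bth_i=\mb V^*\tw_T^*+\bDel\mb a
\]
lies in $\mathcal C(\hV)$. By Assumption~\ref{as:close}, its error $\mb e=\thT-\mb u$ satisfies
\begin{equation}\label{eq:approx}
\E_\nu\|\mb e\|_\Sig^2\le2\epsilon^2+2\|\Sig^{1/2}\bDel\|_F^2\,\|\E_\nu\mb a\mb a^\top\|\lesssim\epsilon^2+\frac{\sigma^2}{rn_S}\Big(d+\frac tm\Big).
\end{equation}

\paragraph{The target.}
Write $\X,\mb z,n$ for the inputs, noise and size of the first batch, and put $\mb P=\mb P_{\X\hV}$. We use three more events:
\[
\|\X\mb v\|^2\ge\frac n2\|\mb v\|_\Sig^2\ \text{ for all }\mb v\in\mathcal C(\hV),\qquad
\E_\nu\|\X\mb e\|^2\le2n\,\E_\nu\|\mb e\|_\Sig^2,\qquad
\|\mb P\mb z\|^2\le\sigma^2(2q+4t).
\]
The first is Lemma~\ref{lem:conc}(a) for the whitened rows, projected to the $q$-dimensional space $\Sig^{1/2}\mathcal C(\hV)$. The second is Lemma~\ref{lem:conc}(b) with $\mb Q=\Sig^{1/2}\E_\nu[\mb e\mb e^\top]\Sig^{1/2}$. The third is Fact~\ref{f:chi}.

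Least squares gives $\X(\thA-\mb u)=\mb P(\X\mb e+\mb z)$, so
\[
\|\thA-\thT\|_\Sig^2\le2\|\mb e\|_\Sig^2+2\|\thA-\mb u\|_\Sig^2\le2\|\mb e\|_\Sig^2+\frac8n\big(\|\X\mb e\|^2+\|\mb P\mb z\|^2\big).
\]
The $\E_\nu$-average of the right side is at most $18\,\E_\nu\|\mb e\|_\Sig^2+16\sigma^2(q+2t)/n$, which is $\lesssim\mathcal E$ by \eqref{eq:approx}. The total failure probability is at most $5\delta/9$. \qed

\section{Proof for Phase 2 training}\label{sec:proof2}

Now write $\X,\mb z,n$ for the inputs, noise and size of the second batch. Work in the eigenbasis of Assumption I, so that $\Sig=\diag(\lambda_1,\dots,\lambda_d)$, and write column $j$ of $\X$ as $\sqrt{\lambda_j}\,\mb g_j$. The subscript $H$ denotes the first $k^*$ coordinates and $L$ denotes the others, so $\X=[\X_H\ \X_L]$. Put
\[
\tau=\sum_{j>k^*}\lambda_j,\qquad\bPi=\mb I-\X^\dagger\X,\qquad\mb M=\Sig^{1/2}\X^\dagger,\qquad\mb v=\thA-\thT .
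\]
The matrix $\bPi$ is the orthogonal projection onto the kernel of $\X$, and \eqref{eq:phase2} reads
\begin{equation}\label{eq:split}
\thB-\thT=\bPi\mb v+\X^\dagger\mb z .
\end{equation}
One deterministic lemma handles both terms.

\begin{lemma}\label{lem:det}
Suppose that, for some $\alpha,\beta>0$,
\[
\X_H^\top\X_H\succeq\frac n2\Sig_H,\qquad\X\X^\top\succeq\alpha\mb I,\qquad\max\{\|\X_L\|^2,\ n\lambda_{k^*+1}\}\le\beta .
\]
Then, for every $\mb v\in\R^d$,
\[
\|\bPi\mb v\|_\Sig^2\le\frac{5\beta}n\|\mb v\|^2\qquad\text{and}\qquad
\|\mb M\|_F^2\le\Big(4+\frac{5\beta}\alpha\Big)\frac{k^*}n+\frac1{\alpha^2}\sum_{j>k^*}\lambda_j^2\|\mb g_j\|^2 .
\]
\end{lemma}

\begin{proof}
Every $\mb u\in\R^d$ satisfies $\X_H\mb u_H=\X\mb u-\X_L\mb u_L$. Therefore
\begin{equation}\label{eq:key}
n\|\mb u\|_\Sig^2\le2\|\X_H\mb u_H\|^2+\beta\|\mb u_L\|^2\le4\|\X\mb u\|^2+5\beta\|\mb u\|^2 .
\end{equation}
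Taking $\mb u=\bPi\mb v$ proves the first claim.

Next take $\mb u=\X^\dagger\mb y$ for a unit vector $\mb y\in\R^n$. Then $\X\mb u=\mb y$ and $\|\mb u\|^2\le1/\alpha$, so \eqref{eq:key} gives $\|\mb M\|^2\le(4+5\beta/\alpha)/n$. In particular, this bounds the squared norm of each of the first $k^*$ rows of $\mb M$. For $j>k^*$, row $j$ equals $\lambda_j\mb g_j^\top(\X\X^\top)^{-1}$ and has norm at most $\lambda_j\|\mb g_j\|/\alpha$. Summing the squared row norms proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

We keep the five events of Phase 1, on which $\E_\nu\|\mb v\|_\Sig^2\lesssim\mathcal E$. Since $\delta\le1/2$, we have $t\le5\log(1/\delta)$. By Assumptions~\ref{as:sg} and I, the vectors $\mb g_1,\dots,\mb g_d\in\R^n$ are independent, isotropic and $\rho^2$-subgaussian.

\paragraph{Suppose that (A) holds.}
Then $k^*+t\le6n/c_1$, so $n\ge C_0\rho^4(k^*+t)$. It follows that $t\le n$ and $\tau/\lambda_{k^*+1}\ge bn\ge C_0\rho^4(n+t)$. Lemma~\ref{lem:conc} therefore provides three events:
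\begin{equation}\label{eq:events}
\X_H^\top\X_H\succeq\frac n2\Sig_H,\qquad
\frac\tau2\mb I\preceq\X_L\X_L^\top\preceq\frac{3\tau}2\mb I,\qquad
\sum_{j>k^*}\lambda_j^2\|\mb g_j\|^2\le2n\sum_{j>k^*}\lambda_j^2 .
\end{equation}
The first is part (a) for the whitened rows of $\X_H$, and is vacuous if $k^*=0$. The second is part (a) for the vectors $\mb g_j$, $j>k^*$, with weights $\lambda_j$. The third is part (b) for the whitened rows of $\X_L$, with $\mb Q=\Sig_L^2$.

Since $\X\X^\top\succeq\X_L\X_L^\top$ and $n\lambda_{k^*+1}\le\tau$, Lemma~\ref{lem:det} applies with $\alpha=\tau/2$ and $\beta=3\tau/2$. The last event, from Fact~\ref{f:chi}, is $\|\mb M\mb z\|^2\le6\sigma^2t\|\mb M\|_F^2$. Using \eqref{eq:split} and $\|\mb v\|^2\le\|\mb v\|_\Sig^2/\lambda_d$, we get
\[
\EER(\thB,\thT)\le2\|\bPi\mb v\|_\Sig^2+2\|\mb M\mb z\|^2
\le\frac{15\tau}{n\lambda_d}\|\mb v\|_\Sig^2+12\sigma^2t\Big(\frac{19k^*}n+\frac{8n}{R_{k^*}(\Sig)}\Big).
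\]
None of the nine events depends on the realized target model, so we may apply $\E_\nu$. This proves \eqref{eq:main} with $\tau$ in place of $\lambda_1r_0(\Sig)$.

\paragraph{Suppose that (A) fails and (B) holds.}
Here a crude estimate is enough. We have $d\ge r_{k^*}(\Sig)\ge bn$ and $d\ge n_{T_1}\ge2C_0\rho^4t$, so $d\ge C_0\rho^4(n+t)$. Lemma~\ref{lem:conc}(a) gives
\[
\X\X^\top\succeq\lambda_d\sum_{j=1}^d\mb g_j\mb g_j^\top\succeq\frac{\lambda_dd}2\mb I .
\]
Since (A) fails, Fact~\ref{f:chi} gives $\|\mb z\|^2\lesssim c_1\sigma^2\log(1/\delta)$. The two terms of \eqref{eq:split} are orthogonal and $d\ge n_{T_1}$, so
\[
\E_\nu\,\EER(\thB,\thT)\le\lambda_1\big(\E_\nu\|\mb v\|^2+\|\X^\dagger\mb z\|^2\big)
\le\frac{\lambda_1}{\lambda_d}\Big(\E_\nu\|\mb v\|_\Sig^2+\frac{2\|\mb z\|^2}{n_{T_1}}\Big)\lesssim c_1\frac{\lambda_1}{\lambda_d}\,\mathcal E .
\]
Condition (B) says that $1\le c_1r_0(\Sig)/n$, and \eqref{eq:main} follows. \qed

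\section{Counterexamples to the Printed Statement}\label{sec:examples}

\subsection{Setup}

We keep the notation of Section~\ref{sec:proof2}, so $n=n_{T_2}$. Take $k=l=1$, $m=2$ and $\sigma=1$. Give all tasks the same input law and the same fixed unit vector as their model. Then $q\le2$, and Assumptions~\ref{as:close} and \ref{as:cov}--\ref{as:prior} hold for every $\epsilon>0$ and every $r\in(0,1]$. Choose $\epsilon$ so small and $n_S$ so large that their terms are negligible. The printed bound is then of order
\begin{equation}\label{eq:printed}
\frac{\Tr\Sig}{\lambda_d}\cdot\frac{1+\log(1/\delta)}{n_{T_1}n}+r\log\Big(\frac1\delta\Big)\Big(\frac{k^*}n+\frac n{R_{k^*}(\Sig)}\Big).
\end{equation}
In every example, $n$ is large, $\rho^2\le2$, $n_{T_1}+n\ll d$, and the target inputs are almost surely linearly independent. For $0<\eta<1$, let $s_\eta$ be a symmetric random variable whose square is $\eta$ or $2-\eta$ with equal probability.

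\subsection{Examples}

\paragraph{The factor $r$, and $\delta$ near $1$.}
Let $\mb x\sim\mathcal N(0,\mb I)$, $n_{T_1}=n$ and $d=\lceil n^{4/3}\rceil$. Fix $r$ and $\delta$, and let $n\to\infty$. Then $k^*=0$, and \eqref{eq:printed} equals $(r\log(1/\delta)+o(1))\,n/d$. By \eqref{eq:split}, the excess risk is at least $\|\X^\dagger\mb z\|^2\ge\|\mb z\|^2/\|\X\|^2$. This exceeds $n/(2d)$ with probability tending to one. So the bound fails whenever $r\log(1/\delta)$ is small enough.

\paragraph{Assumption I.}
Let $\mb x=s_\eta\mb h$ with an independent $\mb h\sim\mathcal N(0,\mb I)$, so that $\Sig=\mb I$. Fix $n$, and take $n_{T_1}=n$, $d=n^2$, $r=1$ and $\delta=1/2$. Both (A) and (B) hold, and \eqref{eq:printed} does not depend on $\eta$. Interpolation gives $\mb x_i^\top(\thB-\thT)=z_i$ for each row $\mb x_i$ of $\X$, so the excess risk is at least $\max_iz_i^2/\|\mb x_i\|^2$. With probability $1-2^{-n}$, some row has $s_\eta^2=\eta$. On that event the lower bound tends to infinity as $\eta\to0$.

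\paragraph{Conditions (A) and (B).}
Take $n_{T_1}=n^2$, $d=\lceil n^{5/2}\rceil$, $r=1$, $\delta=e^{-2n}$ and $\eta=1/(nd)$. Let $\mb x$ have independent coordinates, the first distributed as $d\,s_\eta$ and the others standard Gaussian. Then $\Sig=\diag(d^2,1,\dots,1)$ and $k^*=1$, and \eqref{eq:printed} is $O(n^3)$.

With probability at least $2^{-n-1}$, the first column $\mb c$ of $\X$ has $\|\mb c\|^2=nd^2\eta=d$, and $\X\X^\top\preceq3d\,\mb I$. The first row of $\mb M$ is $d\,\mb c^\top(\X\X^\top)^{-1}$, so its squared norm is then at least $d/9$. Given everything except $\mb z$, the first coordinate of $\Sig^{1/2}(\thB-\thT)$ is therefore Gaussian with variance at least $d/9$. Hence the excess risk is at least $nd/9\ge n^{7/2}/9$ with probability at least
\[
2^{-n-1}\Pr\big(\mathcal N(0,1)\ge\sqrt n\big)=e^{-(\log2+1/2+o(1))n}>\delta .
\]

\subsection{What remains true without independence}

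The second example makes the smallest eigenvalue of $\X\X^\top$ small. In the range (A), this is the only obstruction. The following statement is in the spirit of the condition-number bounds of \cite{TB}.

\begin{proposition}
In Theorem~\ref{thm:two}, assume {\rm(A)}, and replace Assumption I by the linear independence of the rows of $\X$, as in \cite{SD}. Put $\gamma=\tau/\lambda_{\min}(\X\X^\top)$. With probability at least $1-\delta$,
\[
\E_\nu\,\EER(\thB,\thT)\lesssim\frac{\rho^2\tau}{n\lambda_d}\,\mathcal E+\sigma^2\log\Big(\frac1\delta\Big)\Big((1+\rho^2\gamma)\frac{k^*}n+\gamma^2\frac n{R_{k^*}(\Sig)}\Big).
\]
\end{proposition}

\begin{proof}
Only the middle event of \eqref{eq:events} used Assumption I. We replace it by the event $\|\X_L\|^2\le16\rho^2\tau$, and apply Lemma~\ref{lem:det} with $\alpha=\tau/\gamma$ and $\beta=16\rho^2\tau$. It remains to bound the probability that this event fails.

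For a unit vector $\mb y\in\R^n$, the vector $(\mb g_j^\top\mb y)_j$ is $\rho^2$-subgaussian, because the samples are independent. Put $\mu=1/(4\rho^2\lambda_{k^*+1})$. Introducing independent standard Gaussians $h_j$ as in Lemma~\ref{lem:conc} gives
\[
\E e^{\mu\|\X_L^\top\mb y\|^2}\le\E e^{\mu\rho^2\sum_{j>k^*}\lambda_jh_j^2}=\prod_{j>k^*}(1-2\mu\rho^2\lambda_j)^{-1/2}\le e^{2\mu\rho^2\tau}.
\]
By Markov's inequality, $\|\X_L^\top\mb y\|^2>4\rho^2\tau$ has probability at most $e^{-r_{k^*}(\Sig)/2}\le e^{-5n}$. The norm $\|\X_L\|$ is at most twice the maximum of $\|\X_L^\top\mb y\|$ over a $\frac12$-net of at most $5^n$ points. So the failure probability is at most $5^ne^{-5n}\le e^{-t}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the hypotheses inherited from \cite{BLLT} are stated, the bounds of Singh and Diggavi follow from one standard concentration lemma and a little linear algebra. Phase 1 is two applications of least squares. Phase 2 is inequality \eqref{eq:key}, used once on the kernel of the data matrix and once on its row space. Since Lemma~\ref{lem:det} is deterministic, the Phase 2 argument extends to any input distribution for which the three events in \eqref{eq:events} can be established.

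\end{document}
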